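\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\CS}{\mathrm{CS}}
\newcommand{\eps}{\epsilon}

\title{Sharp Rates for Equilibrium Robustness under Padded Dynamic Pricing in Stochastic Ride-Sharing Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The stochastic spatiotemporal pricing (SSP) mechanism of Cashore, Frazier and Tardos sets ride-sharing prices by re-solving a fluid program in every period. Their main theorem asserts, without a rate, that all approximate driver equilibria become efficient as the market size $k$ grows. We show that the theorem, as stated in their arXiv paper, fails when a location can be empty. We then repair it and find its rate.

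The repair lowers prices enough to attract $\sqrt k$ spare requests per route, and uses a one-stage random matching process. Suppose that the scenario tree is finite and that entry counts have variance $O(k)$. Call a network regular if rider values have bounded densities and each location, in each scenario, has demand on all of its outgoing routes or on none. On a regular network every $\eps$-equilibrium, even a randomized and history-dependent one, loses $O(\eps+k^{-1/2})$ normalized welfare. Both terms are best possible. Without regularity the loss over $T\ge2$ periods is $O((\eps+k^{-1/2})^{2^{2-T}})$, and this exponent is also sharp. The constants depend on the network and the horizon. The same upper bounds hold for the original SSP prices if new drivers always enter wherever there is demand.
\end{abstract}

\section{Introduction}

A ride-sharing platform chooses prices, but drivers choose where to go and which trips to take. It is therefore not enough for prices to support one efficient equilibrium. The platform needs every equilibrium to be nearly efficient, including those in which drivers optimize only roughly.

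Cashore, Frazier and Tardos \cite{CFT} posed this problem in a network with two levels of randomness. A scenario tree describes city-wide shocks, and individual riders and drivers add noise that averages out as a population parameter $k$ grows. Their SSP mechanism re-solves a fluid program in each period from the observed driver locations. Their Theorem~3 states that if $\eps_k\to0$, then the normalized welfare loss of every $\eps_k$-equilibrium tends to zero, uniformly over market states. It gives no rate and covers only pure Markov strategies. Its proof also uses a property of the matching process that is left as a conjecture.

There is a further obstacle. SSP makes expected demand equal to planned supply. A driver who moves alone to an empty location thus faces about one expected request, and with constant probability she finds none. This risk does not shrink with $k$. It can keep every driver away from the only profitable location in the city.

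We remove the obstacle by \emph{padding} demand: each route is priced for its planned volume plus a small amount $\rho$. The mechanism still posts one price per route, and still pays the driver exactly what the rider pays. With $\rho=k^{-1/2}$, prices move by $O(k^{-1/2})$.

The main work is to control how errors travel backwards in time. If drivers misjudge the future by $\tau$, convexity alone lets their movements shift the marginal value of supply by $\sqrt\tau$. That shift is the error seen one period earlier, so the exponent can halve at every step. We show that on regular networks no square root is lost, while on general networks one can be lost in every period but the last two.

Our results are as follows. In this summary, entry counts have variance $O(k)$ and $\rho=k^{-1/2}$. All positive results use the matching process of \S\ref{sec:mech}.
\begin{itemize}
\item In \S\ref{sec:fluid} we prove a stability estimate for the fluid program. It is linear on regular networks, uniformly over bounded market states (Lemma~\ref{lem:stable}).
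\item In \S\ref{sec:ic} we show that following the fluid plan is an $O(k^{-1/2})$-equilibrium of the padded mechanism, with no exception for drivers at thin locations (Theorem~\ref{thm:ic}).
\item In \S\ref{sec:robust} we state the main result (Theorem~\ref{thm:main}). Every $\eps$-equilibrium loses $O(\eps+k^{-1/2})$ on regular networks, and $O((\eps+k^{-1/2})^{2^{2-T}})$ on all networks with $T\ge2$. Strategies may be randomized and may depend on the whole history. Padding can be omitted if drivers always enter wherever there is demand.
\item In \S\ref{sec:value} we show that unpadded SSP can have an exact equilibrium with zero welfare for every $k$ (Theorem~\ref{thm:trap}). We also show that neither rate can be improved (Theorem~\ref{thm:lower}).
\end{itemize}

\subsection{Related Work}

The closest work is \cite{CFT}. The model, the fluid program, the re-solving rule and the plan of comparing driver values with dual variables by backward induction are all theirs. Our matching process is the first stage of their two-stage process, with drivers assigned to groups independently. Theorem numbers refer to their arXiv version. The abstract of the journal version announces the same robustness property. We have not compared its hypotheses, and we claim the counterexample only against the arXiv statement. We know of no earlier rate that holds for all equilibria of this model.

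Ma, Fang and Parkes \cite{MFP} introduced spatio-temporal pricing under complete information, and showed that following the platform's dispatches is a subgame-perfect equilibrium. Yu and Ma \cite{YM} adjust origin-destination prices without a demand model, in a continuum market whose drivers follow dispatches. Neither paper bounds the loss of all driver equilibria in a finite stochastic market.

Feldman et al.\ \cite{FILRS} bound the price of anarchy in large games. For static nonatomic routing with polynomial latencies, Cheng and Jiang \cite{CJ} show that $\eps$-equilibria can change social cost by order $\sqrt\eps$ in general, but only by order $\eps$ on series-parallel networks of fixed depth. Our two rates have a similar flavor, but come from the interaction between periods.

Several of our ingredients are classical. Losses of order $k^{-1/2}$ for fluid prices appear in \cite{GvR}. Padding is a square-root safety margin in the spirit of \cite{HW}, and the bad equilibrium is a thin-market coordination failure as in \cite{Diamond}. Combining strong convexity with Hoffman's bound \cite{Hoffman} follows Luo and Tseng \cite{LT}. Exponents that halve along a chain of quadratic constraints occur in \cite{Sturm}. Our last lower bound sustains a cartel from a small end-game tolerance, an idea due to Radner \cite{Radner}; see also \cite{BK}.

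\section{Model Description}\label{sec:model}

We use the two-level model of \cite{CFT}. For vectors, $|\cdot|$ is the $\ell_1$ norm.

\medskip\noindent\textbf{Network.}
There are $n$ locations, $T$ periods and a finite tree of scenarios, each of positive probability. A \emph{node} $v=(\omega,\ell)$ is a scenario together with a location. Each node has a nonempty set of open routes $(v,d)$, where $d$ is the destination. Their costs satisfy $|c_{v,d}|\le c_{\max}$. Sums and maxima over $d$ range over open routes. (In \cite{CFT} all routes are open.) Trips take one period and drivers never leave.

\medskip\noindent\textbf{Entry.}
A random number $M_v$ of drivers enters at node $v$, and a random number $D_{v,d}$ of riders considers route $(v,d)$. Their means are $k\bar M_v$ and $k\bar D_{v,d}$. A route \emph{has demand} if $\bar D_{v,d}>0$, and a node has demand if one of its routes does. Let $D_{\min}$ be the least positive $\bar D_{v,d}$.

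\begin{assumption}\label{as:entry}
The next scenario depends on the past only through the current scenario. Let $\xi$ be $M_v/k-\bar M_v$ or $D_{v,d}/k-\bar D_{v,d}$. Conditionally on the current scenario and the past (which, for riders, includes everything drivers know at the start of the period),
\[
\E\xi=0,\qquad \E|\xi|\le\sigma_k,\qquad \E\min(\xi^2,1)\le\sigma_k^2 .
\]
\end{assumption}

Counts within a period may be dependent. If variances are $O(k)$, then $\sigma_k=O(k^{-1/2})$. In \cite{CFT} it is assumed only that $\xi\to0$ in probability. This still allows $\sigma_k\to0$, because $\xi$ is bounded below and $\E|\xi|=2\E\xi^-$.

\medskip\noindent\textbf{Riders.}
Riders on a route have independent private values with distribution function $F_{v,d}$. They request a trip if their value exceeds its price. As in \cite{CFT}, we make the following assumption.

\begin{assumption}\label{as:values}
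On each route with demand, $F$ is a continuous increasing bijection from an interval $[0,\bar V]$ onto $[0,1]$, where $\bar V\le V_{\max}$, and $F^{-1}$ is Lipschitz.
\end{assumption}

The price that attracts volume $g\le\bar D$ is $P(g)=F^{-1}(1-g/\bar D)$, and we set $P(g)=0$ for $g>\bar D$. Let $L$ be a common Lipschitz constant of these functions. The rider surplus at price $P$ is $\CS(P)=\bar D\,\E(V-P)^+$, where $V\sim F$.

\medskip\noindent\textbf{Drivers.}
The market state is $(\omega,S)$, where $kS_\ell$ drivers are at $\ell$. The \emph{history} at the start of a period lists all earlier events, the current scenario, each driver's position, and any public random signals. A strategy maps a history to a distribution over pairs $(x,e)$. Here $x_d\in[0,C]$ is a threshold for each destination $d$, and $e$ is a relocation destination. Given the history, drivers draw their pairs independently.

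Driver $i$ then receives at most one offer $b_i$, which is a destination or $\emptyset$. She also draws an independent disutility $X_i$, uniform on $(0,C)$. She accepts an offer $d$ if $X_i<x_d$, and earns its price minus $X_i+c_{v,d}$. Otherwise she drives empty to $e$ and pays $c_{v,e}$. Welfare is the value of served riders minus all costs and disutilities. We write $W$ for the expected welfare from a history onward, divided by $k$.

\medskip\noindent\textbf{Approximate Equilibria.}
Fix $\gamma_1>0$. Let $\gamma_{t+1}=\gamma_t+1+\max_\omega\sum_\ell\bar M_{(\omega,\ell)}$, with the maximum over scenarios of period $t+1$, and let $\gamma=\gamma_T$. A period-$t$ history is \emph{bounded} if $|S|\le\gamma_t$. Given a history and her own $(x,e,b,X)$, a driver's \emph{incentive} is the most she can gain in expectation by changing her current action and her future strategy.

\begin{definition}\label{def:eq}
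A driver is \emph{content} at a history if, with probability at least $1-\eps$ over $(x,e,b)$, her incentive is at most $\eps$ for every $X\in(0,C)$. A strategy profile is an \emph{$(\eps,\delta)$-equilibrium} if at every bounded history all but at most $\delta k$ drivers are content. An \emph{$\eps$-equilibrium} is an $(\eps,0)$-equilibrium.
\end{definition}

Definition~1 of \cite{CFT} is more restrictive: strategies there are pure functions of location and market state, and the incentive must be small for every offer. Our welfare bounds use only deviations to strategies of that pure Markov form.

\begin{definition}\label{def:reg}
A network is \emph{regular} if every $F_{v,d}$ is Lipschitz and each node has demand on all of its open routes or on none.
\end{definition}

Throughout, $K$ is a constant that may change from line to line. It depends only on $n,T,C,V_{\max},c_{\max},L,D_{\min},\gamma$, and on the constant $M_{\min}$ of \S\ref{sec:mech} where that is used. In bounds that use regularity, it may also depend on the scenario tree and the demand curves. It never depends on $k,\eps,\delta,\rho$, the history or the profile.

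\section{Stability of the Centralized Solution in the Stochastic Fluid Model}\label{sec:fluid}

Fix a root state $(\omega,S)$. For each node $v$ at or below $\omega$, let $\pi_v$ be the conditional probability of its scenario. A \emph{plan} gives each route a dispatch volume $g_{v,d}\ge0$, which is zero on routes without demand, and an empty volume $h_{v,d}\ge0$. Write $G_v=\sum_dg_{v,d}$ and $S_v=\sum_d(g_{v,d}+h_{v,d})$. The \emph{inflow} produced in a scenario is the vector $y$ whose entry $y_d$ is the total volume sent to $d$. We require $S_v=S_\ell$ at root nodes. At any other node $v=(\omega',d)$ we require $S_v=\bar M_v+y_d$, where $y$ is the inflow produced in the parent scenario.

The fluid optimum of \cite{CFT} is the concave program
\[
\Phi_\omega(S)=\max_{\text{plans}}\ \sum_v\pi_v\Big[\sum_d\Big(\int_0^{g_{v,d}}P_{v,d}(z)\,dz-c_{v,d}(g_{v,d}+h_{v,d})\Big)-\frac{CG_v^2}{2S_v}\Big],
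\]
with $0/0=0$. We call $\Phi_\omega(S)-W$ the \emph{loss}.

For $a\ge0$ let $H(a)=\E(a-X)^+=\max_{0\le p\le1}(ap-Cp^2/2)$. The unique maximizer is $H'(a)=\min(a/C,1)$. Given prices $P_{v,d}$, define backwards in time
\begin{equation}\label{eq:dual}
\begin{gathered}
u_v=\max_d(q_{v,d}-c_{v,d}),\qquad r_{v,d}=q_{v,d}-c_{v,d}-u_v\le0,\\
a_v=\max\Big(0,\max_{d:\bar D_{v,d}>0}(P_{v,d}+r_{v,d})\Big),\qquad p_v=H'(a_v),\qquad \eta_v=u_v+H(a_v).
\end{gathered}
\end{equation}
Here $q_{v,d}$ is the conditional expectation of $\eta_{(\omega',d)}$ over the next scenario $\omega'$, and it is $0$ in period $T$. It does not depend on the location of $v$. Thus $\eta_v$ is the optimal value of a driver who may take any trip with demand at the given prices. The lemmas of this section are proved in Appendix~\ref{app:fluid}. The first is a form of the optimality conditions of \cite{CFT} that also covers empty locations.

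\begin{lemma}\label{lem:kkt}
A plan is optimal if and only if, at the prices $P_{v,d}=P_{v,d}(g_{v,d})$,
\begin{equation}\label{eq:kkt}
h_{v,d}>0\Rightarrow r_{v,d}=0,\qquad g_{v,d}>0\Rightarrow P_{v,d}+r_{v,d}=a_v,\qquad G_v=p_vS_v .
\end{equation}
The optimal $g$ is unique and at most $\bar D$. The resulting root vector $\eta(\omega,S)$ is a supergradient of $\Phi_\omega$ at $S$, and
\begin{equation}\label{eq:strong}
\Phi_\omega(S)=\sum_{v,d}\pi_v\CS(P_{v,d})+S\cdot\eta(\omega,S)+\sum_{v\text{ non-root}}\pi_v\bar M_v\eta_v .
\end{equation}
\end{lemma}

Equation \eqref{eq:strong} shows that no mechanism beats $\Phi$ in the finite market. Indeed, we may split welfare between riders and drivers using the fixed prices $P_{v,d}$. Riders on a route then gain at most $k\,\CS(P_{v,d})$ in expectation, and a driver starting at $v$ gains at most $\eta_v$.

For an inflow $y$ produced at the root, define
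\[
\Psi(y)=\E\,\Phi_{\omega'}(y+\bar M_{\omega'}),\qquad q(y)=\E\,\eta(\omega',y+\bar M_{\omega'}).
\]
Both are zero in period $T$, and $q(y)$ is a supergradient of $\Psi$ at $y$. We mark the root quantities of an optimal plan with stars and index root nodes by $\ell$. An optimal plan is optimal on every subtree, so $q^*=q(y^*)$. Applying \eqref{eq:strong} at the root and at its children gives
\begin{equation}\label{eq:onestep}
\Phi_\omega(S)=\sum_{\ell,d}\CS(P^*_{\ell,d})+S\cdot\eta^*-q^*\cdot y^*+\Psi(y^*).
\end{equation}

\begin{lemma}\label{lem:lip}
For all $y,y'\ge0$ we have $\|q(y)-q(y')\|_\infty^2\le LT\,(q(y')-q(y))\cdot(y-y')$. Moreover, $q$ and each $\eta(\omega,\cdot)$ are $LT$-Lipschitz from $\ell_1$ to $\ell_\infty$.
\end{lemma}

Now let $(g,h)$ be any feasible volumes for the root period, with inflow $\bar y$. Put $\hat q=q(\bar y)$, and compute $\hat u$ and $\hat r$ from $\hat q$ as in \eqref{eq:dual}. Write $\Delta r=\hat r-r^*$ and
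\[
\Lambda=\|\hat q-q^*\|_\infty,\qquad\text{so that}\quad|\Delta r_{\ell,d}|\le2\Lambda .
\]
We call $\Lambda$ the \emph{bias}. It is the gap between the future values that the prices assume and those that the drivers' movements create. The next lemma is the core of the paper. Its hypotheses say that empty trips are nearly optimal, and that a route is underserved only if it is less attractive than planned.

\begin{lemma}\label{lem:stable}
Let the root be in period $t$, with $|S|\le\gamma_t$. Suppose that for some $\tau>0$ every root route satisfies
\begin{gather}
\hat r_{\ell,d}<-\tau\ \Rightarrow\ h_{\ell,d}\le\tau,\label{eq:A}\\
-\tau-(\gamma/C)(\Delta r_{\ell,d})^-\ \le\ g_{\ell,d}-g^*_{\ell,d}\ \le\ \tau.\label{eq:B}
\end{gather}
Then $\Lambda\le K\sqrt\tau$. If $t\ge T-1$, or if the network is regular, then $\Lambda\le K\tau$.
\end{lemma}

\section{The Padded Spatiotemporal Pricing Mechanism}\label{sec:mech}

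\begin{definition}\label{def:mech}
Fix $\rho\in[0,1]$. In each period, the mechanism $\mathrm{SSP}(\rho)$ computes an optimal plan from the current state and posts the price $P_{\ell,d}(g^*_{\ell,d}+\rho)$ on each route with demand.

If $G^*_\ell=0$, it makes no offers at $\ell$. Otherwise each driver at $\ell$ independently receives a \emph{label}, equal to $d$ with probability $\lambda_{\ell,d}=g^*_{\ell,d}/G^*_\ell$, and a \emph{rank} uniform on $[0,1]$. Drivers labeled $d$ are offered a trip to $d$ in order of rank, until the requests or the drivers run out. Requests are served in random order.
\end{definition}

Drivers choose $(x,e)$ before labels and ranks are drawn. The prices of $\mathrm{SSP}(0)$ are those of \cite{CFT}. We treat two cases together.
\begin{itemize}
\item[(P)] \emph{Padded prices:} $\rho\ge\max(k^{-1/2},2\delta)$.
\item[(U)] \emph{Unpadded prices with steady entry:} $\rho=0$, and $\bar M_v\ge M_{\min}>0$ at every node with demand after period $1$.
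\end{itemize}
In both cases the error is measured by
\[
\zeta=\eps+\delta+\rho+\sigma_k+k^{-1/2}.
\]
In the proofs we assume $\zeta\le1$, since otherwise our bounds hold trivially.

Fix a profile and a bounded history. Let $kY_d$ be the number of drivers who move to $d$ in the current period. Let $g$ and $h$ be the expected dispatch and empty volumes, so that their inflow is $\bar y=\E Y$. Define $\hat q,\hat r,\Lambda$ from these as in \S\ref{sec:fluid}.

Fix also a set of at most $\delta k$ \emph{exceptional} drivers. Consider the other drivers who are offered route $(\ell,d)$. Let $kA^+_{\ell,d}$ be the expected number who accept although $X\ge Cp^*_\ell$. Let $kA^-_{\ell,d}$ be the expected number who decline although $X<Cp^*_\ell$. The following lemma, proved in Appendix~\ref{app:match}, contains all that we need about matching.

\begin{lemma}\label{lem:match}
Let $i$ be a driver at $\ell$, and put $\nu_\ell=\min(1,\zeta/G^*_\ell)$. Claims that involve $d$ concern routes with $g^*_{\ell,d}>0$.
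\begin{enumerate}
\item[(a)] $\E|Y-\bar y|\le K\zeta$ and $\E[|Y-\bar y|\one\{b_i=d\}]\le K\zeta\lambda_{\ell,d}$.
\item[(b)] There is a constant $K_0$ such that, for every set $B$ of offers,
\[
\E[|Y-\bar y|\one\{b_i\in B\}]\le K_0\zeta\min\big(1,\Pb(b_i\in B)+\nu_\ell\big).
\]
\item[(c)] $g^*_{\ell,d}-A^-_{\ell,d}-K\zeta\le g_{\ell,d}\le g^*_{\ell,d}+\rho$.
\item[(d)] Let $\kappa_d$ be the probability that $i$ gets no offer, given label $d$. Then $g^*_{\ell,d}\kappa_d\le A^+_{\ell,d}+K\zeta$. In case (P), $g^*_{\ell,d}\kappa_d\le A^+_{\ell,d}+K\zeta g^*_{\ell,d}$.
\end{enumerate}
\end{lemma}

The last inequality is what padding buys. Its error is proportional to the planned volume, however small that volume is.

\subsection{Incentive Compatibility of the Fluid Plan}\label{sec:ic}

A strategy is \emph{obedient} if it always uses the threshold $Cp^*_\ell$ and relocates along a route with $r^*_{\ell,e}=0$. In the \emph{obedient profile}, every driver is obedient and draws $e$ with probability proportional to $h^*_{\ell,e}$, unless these volumes all vanish.

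Call a profile \emph{$\alpha$-accurate} in period $t$ if, at every bounded period-$t$ history, each driver at each location $\ell$ has the following two properties. Against the other drivers' strategies, she earns at most $\eta^*_\ell+\alpha$ with any strategy, and at least $\eta^*_\ell-\alpha$ with any obedient strategy. In case (U) we require this only if $\ell$ has no demand or $S_\ell\ge M_{\min}/2$. Every profile is $0$-accurate in period $T+1$.

We score a driver's current action by
\[
J=\hat q_d-c_{\ell,d}\quad\text{for an empty trip to }d,\qquad J=P^*_{\ell,b}-X+\hat q_b-c_{\ell,b}\quad\text{for accepting }b .
\]
If $\hat q$ were $q^*$, then by \eqref{eq:kkt} the obedient action would have the best score. That score would be $u^*_\ell+(a^*_\ell-X)^+$ with an offer and $u^*_\ell$ without one. Since $X$ is independent of $b_i$ and $H(a^*_\ell)\le V_{\max}p^*_\ell$, we get
\begin{equation}\label{eq:scores}
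\E J_{\rm best}\le\eta^*_\ell+\Lambda,\qquad \E J_{\rm obedient}\ge\eta^*_\ell-\Lambda-V_{\max}\,p^*_\ell\,\Pb(b_i=\emptyset),
\end{equation}
and $J_{\rm best}-J_{\rm obedient}\le2\Lambda$ always.

\begin{lemma}\label{lem:score}
Assume (P) or (U), and let the profile be $\alpha$-accurate in period $t+1$. At a bounded period-$t$ history, put
\[
\psi_i(b)=\alpha+K\zeta+LT\,\E[\,|Y-\bar y|\mid b_i=b\,].
\]
Given $(x,e,b,X)$, an action with score $J$ earns driver $i$ at most $J+\psi_i(b)$, whatever she does later. It earns her at least $J-\psi_i(b)$ if she is obedient later. Also $\E\psi_i(b_i)\le\alpha+K\zeta$.
\end{lemma}

\begin{proof}
Let $Y^{-i}$ be the inflow when $i$ is deleted from the matching process, with prices and all other draws unchanged. Deleting her frees at most one request, which redirects at most one other driver. So $|Y-Y^{-i}|\le3/k$. The same holds for the inflow $Y'$ that follows any action of hers. The pair $(b_i,Y^{-i})$ is independent of her $(x,e,X)$. Hence the conditional mean of $|Y'-\bar y|$ is at most $\E[|Y-\bar y|\mid b_i=b]+6/k$.

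The next supply vector is $Y'+M/k$. By Markov's inequality, the next history is unbounded with probability at most $n\sigma_k$. In case (U), her destination $d$ has demand and supply below $M_{\min}/2$ with probability at most $2\sigma_k/M_{\min}$. Outside these events accuracy applies, and utilities are always bounded by $K$. By Lemma~\ref{lem:lip}, the mean of $\eta_d(\omega',Y'+M/k)$ given $Y'$ is within $K\sigma_k+LT|Y'-\bar y|$ of $\hat q_d$. Finally, posted prices are within $L\rho$ of $P^*$. This proves both bounds, and Lemma~\ref{lem:match}(a) gives the last claim.
\end{proof}

\begin{theorem}\label{thm:ic}
Let $k^{-1/2}\le\rho\le1$. Under $\mathrm{SSP}(\rho)$, the obedient profile is a $K(\rho+\sigma_k)$-equilibrium, and it is $K(\rho+\sigma_k)$-accurate in every period.
\end{theorem}

\begin{proof}
Take $\eps=\delta=0$ in $\zeta$, and no exceptional drivers. Then $A^\pm=0$, so Lemma~\ref{lem:match} gives $|g-g^*|\le K\zeta$ and $\kappa_d\le K\zeta$. A driver's $e$ is independent of whether she accepts a trip, so also $|h-h^*|\le K\zeta$. Lemma~\ref{lem:lip} now gives $\Lambda\le K\zeta$. Accuracy follows by backward induction from \eqref{eq:scores} and Lemma~\ref{lem:score}.

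A driver's incentive is at most $2\Lambda+2\psi_i(b)$. If $G^*_\ell=0$, then $b_i=\emptyset$ surely and $\psi_i(\emptyset)\le K\zeta$. Otherwise $\Pb(b_i=\emptyset)\le K\zeta$. We may assume that every $\kappa_d\le1/2$, as the theorem is trivial when $\zeta$ exceeds a constant. Then $\Pb(b_i=d)\ge\lambda_{\ell,d}/2$, and Lemma~\ref{lem:match}(a) gives $\psi_i(d)\le K\zeta$.
\end{proof}

\subsection{Rates of Robustness for All Equilibria}\label{sec:robust}

\begin{theorem}[Welfare-robustness with rates]\label{thm:main}
Suppose Assumptions~\ref{as:entry} and~\ref{as:values} hold, together with (P) or (U). Consider any $(\eps,\delta)$-equilibrium of $\mathrm{SSP}(\rho)$, and any bounded period-$t$ history with state $(\omega,S)$.
\begin{enumerate}
\item If the network is regular, then $\Phi_\omega(S)-W\le K\zeta$.
\item On every network, $\Phi_\omega(S)-W\le K\zeta^{\min(1,\,2^{t+1-T})}$. Here $K$ does not depend on the number of scenarios or on their probabilities.
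\end{enumerate}
\end{theorem}

With variances $O(k)$, $\delta\le1/2$ and $\rho=\max(k^{-1/2},2\delta)$, the first bound is $O(\eps+\delta+k^{-1/2})$. With the same $\rho$ and only $\sigma_k\to0$, the second bound tends to zero whenever $\eps,\delta\to0$. So the padded mechanism has the property asserted in Theorem~3 of \cite{CFT} on every network.

\subsection{Proof of Theorem \ref{thm:main}}

We construct numbers $\alpha_t$ by backward induction, starting from $\alpha_{T+1}=0$, such that:
\begin{enumerate}
\item the equilibrium is $\alpha_t$-accurate in period $t$;
\item its loss is at most $\alpha_t$ at every bounded period-$t$ history.
\end{enumerate}
Assume both for $t+1$, fix a bounded period-$t$ history, and put $\tau_0=\alpha_{t+1}+\zeta$. The exceptional drivers are those who are not content. Call a triple $(x,e,b)$ \emph{good} if the driver's incentive is at most $\eps$ for all $X$. By Lemma~\ref{lem:score}, a good triple satisfies
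\begin{equation}\label{eq:regret}
J_{\rm best}-J_{\rm chosen}\le\eps+2\psi_i(b)\qquad\text{for every }X\in(0,C).
\end{equation}

\medskip\noindent\textbf{Which offers are accepted?}
Let $g^*_{\ell,d}>0$. Accepting $d$ scores $a^*_\ell+\Delta r_{\ell,d}-X$ more than the best empty trip. Let $\hat x_d$ be the point of $[0,C]$ nearest to $a^*_\ell+\Delta r_{\ell,d}$. In \eqref{eq:regret}, take $X$ between $x_b$ and $\hat x_b$ and let it tend to $x_b$. This gives $|x_b-\hat x_b|\le\eps+2\psi_i(b)$. So each content driver has
\[
\E\big[\one\{b_i\ne\emptyset\}\,|x_{b_i}-\hat x_{b_i}|\big]\le K\tau_0 .
\]
The point of $[0,C]$ nearest to $a^*_\ell$ is $Cp^*_\ell$. Since $X$ is uniform and independent of $(x,b)$, it follows that
\begin{equation}\label{eq:Apm}
A^\pm_{\ell,d}\le\frac{S_\ell}{C}\big((\Delta r_{\ell,d})^\pm+K\tau_0\big).
\end{equation}
Put $\tau=K_1\tau_0$ for a sufficiently large constant $K_1$. Then Lemma~\ref{lem:match}(c) gives \eqref{eq:B}. On routes with $g^*_{\ell,d}=0$ we have $g_{\ell,d}=0$, so \eqref{eq:B} holds there too.

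\medskip\noindent\textbf{Few drivers relocate badly.}
This step needs care, because a rare event such as receiving no offer can change a driver's beliefs about $Y$. Fix a content driver at $\ell$ and a draw $(x,e)$ with $\hat r_{\ell,e}<-\tau$. Let $B$ be the set of offers $b$ of positive probability for which $(x,e,b)$ is good and she drives empty for some $X$.

For $b\in B$, \eqref{eq:regret} gives $\tau<\eps+2\psi_i(b)$. If $K_1$ is large, this forces $\E[|Y-\bar y|\mid b_i=b]\ge2K_0\zeta$. Lemma~\ref{lem:match}(b) then gives $\Pb(b_i\in B)\le\min(1/2,\nu_\ell)$.

Let $w$ be the probability, given $(x,e)$, that her triple is not good. On a good triple with $b\notin B$ she accepts surely. Given $(x,e)$, we therefore have $\Pb(\text{accept})\ge1/2-w$, and
\[
\Pb(\text{empty})\le\nu_\ell+w\le2\nu_\ell\,\Pb(\text{accept})+3w .
\]
Average over such draws, use $\E w\le\eps$, and sum over drivers. The empty volume on routes from $\ell$ with $\hat r<-\tau$ is at most
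\[
\delta+2\nu_\ell(G^*_\ell+n\rho)+3\eps\gamma\le K\zeta .
\]
This $K$ does not depend on $K_1$, so \eqref{eq:A} holds when $K_1$ is large.

\medskip\noindent\textbf{Obedient drivers receive offers.}
For a driver at $\ell$ we have $S_\ell\,p^*_\ell\,\Pb(b_i=\emptyset)=\sum_dg^*_{\ell,d}\kappa_d$. By \eqref{eq:Apm} and Lemma~\ref{lem:match}(d),
\begin{equation}\label{eq:offers}
S_\ell\,p^*_\ell\,\Pb(b_i=\emptyset)\le K(\tau_0+\Lambda).
\end{equation}
In case (P), the right side improves to $KS_\ell(\tau_0+\Lambda)$. In case (U), accuracy concerns only locations with $p^*_\ell=0$ or $S_\ell\ge M_{\min}/2$. In both cases, $p^*_\ell\,\Pb(b_i=\emptyset)\le K(\tau_0+\Lambda)$ wherever it is needed. By \eqref{eq:scores} and Lemma~\ref{lem:score}, the accuracy inequalities hold at our history with error $K(\tau_0+\Lambda)$.

\medskip\noindent\textbf{The loss is controlled by the bias.}
In this step, $\gtrsim$ means ``at least, up to an error $K(\tau_0+\Lambda)$.'' Split the current period's welfare into rider surplus and driver earnings at the posted prices.

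Posted prices are at most $P^*$. By \eqref{eq:B}, the expected volume of unserved requests is at most $K(\tau_0+\Lambda)$. So the normalized rider surplus is $\gtrsim\sum_{\ell,d}\CS(P^*_{\ell,d})$.

By \eqref{eq:regret}, each content driver has $\E J_{\rm chosen}\ge\E J_{\rm obedient}-K\tau_0$. Sum over drivers and use \eqref{eq:scores} and \eqref{eq:offers}; the exceptional drivers cost at most $K\delta$. The normalized total score is then $\gtrsim S\cdot\eta^*$. Removing the continuation terms, current earnings are $\gtrsim S\cdot\eta^*-\hat q\cdot\bar y$.

Let $S'=Y+M/k$ be the next supply vector. If the next history is bounded, its loss is at most $\alpha_{t+1}$. Otherwise $|M/k-\bar M_{\omega'}|>1$, and its loss is at most $K(1+|S'|)\le K|M/k-\bar M_{\omega'}|$. This contributes at most $K\sigma_k$ in expectation. Each $\Phi_{\omega'}$ is $K$-Lipschitz, since its supergradients $\eta$ are bounded. By Lemma~\ref{lem:match}(a), future welfare is therefore $\gtrsim\Psi(\bar y)$.

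Since $\hat q$ is a supergradient at $\bar y$, we have $\Psi(\bar y)-\hat q\cdot\bar y\ge\Psi(y^*)-\hat q\cdot y^*$. Adding the three parts and using \eqref{eq:onestep},
\[
W\gtrsim\sum_{\ell,d}\CS(P^*_{\ell,d})+S\cdot\eta^*-\hat q\cdot y^*+\Psi(y^*)\ge\Phi_\omega(S)-\gamma\Lambda .
\]

\medskip\noindent\textbf{Closing the induction.}
Both induction claims hold at our history with error $K(\tau_0+\Lambda)$, and we have verified the hypotheses of Lemma~\ref{lem:stable}. If the network is regular or $t\ge T-1$, we may thus take $\alpha_t=K(\alpha_{t+1}+\zeta)$. Otherwise we may take $\alpha_t=K\sqrt{\alpha_{t+1}+\zeta}$, because $\tau_0\le K$. These recursions give the two bounds. \qed

\section{The Value of Padding}\label{sec:value}

Re-solving alone does not make equilibria robust, even on a regular network.

\begin{theorem}\label{thm:trap}
There is a regular network with two locations, two periods and one scenario that has the following property. For every $k$ and every matching process, the unpadded SSP prices admit an exact equilibrium in pure Markov strategies with $W=0$, although $\Phi=1/16$.
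\end{theorem}

\begin{proof}
The locations are home and airport, all routes are open, and $C=1$. Exactly $k$ drivers enter at home in period~1, and none enter later. A period-1 trip that ends at the airport costs $3$, and all other trips are free. The only demand is in period~2, on the two routes out of the airport. Each has an independent $\mathrm{Poisson}(k)$ number of riders, with values uniform on $[0,4]$.

If the planner sends volume $m\le1$ to the airport, it is optimal to serve $m/2$ on each route. This yields $4m-m^2-m/2-3m=m/2-m^2$, whose maximum is $1/16$.

Now let every driver go home in period~1, from every state. In period~2, let her accept an offer exactly when its price exceeds $X$, which is optimal. A driver who deviates in period~1 is alone at the airport. The re-solved plan has $kG^*\le1$, so the number of requests is Poisson with mean at most $1$. She expects at most $4(1-e^{-1})<3$, and the deviation is strictly unprofitable.
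\end{proof}

This network satisfies Assumptions 1 and 2 of \cite{CFT}, and matching plays no role before the last period. It therefore contradicts their Theorem~3. The induction in their Appendix~C requires every driver's value to be close to $\partial\Phi/\partial S_\ell$ at every state, which fails for the lone driver. By Theorem~\ref{thm:main}, padding with $\rho=k^{-1/2}$ brings every exact equilibrium of this network within $O(k^{-1/2})$ of $1/16$.

The rates obtained with padding cannot be improved.

\begin{theorem}\label{thm:lower}
Each part holds on a network with one scenario, uniform values and $\sigma_k=0$.
\begin{enumerate}
\item On some regular one-period network, every posted price loses $\Omega(k^{-1/2})$. This holds for all driver behavior and for every matching process that does not see riders' values.
\item On some regular one-period network, for all $\rho,\eps,\delta\in[0,1]$, $\mathrm{SSP}(\rho)$ has an $(\eps,\delta)$-equilibrium with loss at least $\max(\eps/2,\lfloor\delta k\rfloor/k)$.
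\item For every $T\ge3$ there are a network and a constant $K$ such that, whenever $Kk^{-1/2}\le\eps\le1$, $\mathrm{SSP}(k^{-1/2})$ has an $\eps$-equilibrium with loss at least $\eps^{2^{2-T}}/576$ from some bounded initial state.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The equilibrium in part~3 uses one bit of memory. We leave open the worst rate in $k$ for exact equilibria of irregular networks. We also leave open the best dependence of the constants on $T$; in our proof of the linear rate they compound from period to period.

\appendix

\section{Proofs for the Fluid Optimization Problem}\label{app:fluid}

\subsection{Proof of Lemma \ref{lem:kkt}}

The objective is continuous and concave on a compact convex set, and its rider terms are differentiable. So a plan is optimal exactly when it also maximizes the objective in which each rider term is replaced by $P_{v,d}\,g_{v,d}$, with $P_{v,d}$ fixed at that plan's prices.

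Substitute \eqref{eq:dual} into this new objective and use flow conservation. For any plan, its value is $S\cdot\eta+\sum_{v\text{ non-root}}\pi_v\bar M_v\eta_v$ minus
\[
\sum_v\pi_v\Big[\sum_d(-r_{v,d})h_{v,d}+\sum_d(a_v-P_{v,d}-r_{v,d})g_{v,d}+\Big(S_vH(a_v)+\frac{CG_v^2}{2S_v}-a_vG_v\Big)\Big].
\]
All three terms are nonnegative, and they vanish exactly under \eqref{eq:kkt}. For any prices, a plan satisfying \eqref{eq:kkt} can be built forward in time. This proves the characterization.

Dispatch volume above $\bar D$ adds disutility but no value, so an optimal plan has $g\le\bar D$. The rider terms are strictly concave on that range, so $g$ is unique. Finally, $\int_0^gP(z)\,dz\le\CS(P_0)+P_0g$ for each price $P_0\ge0$, with equality if $P_0=P(g)$. Equality gives \eqref{eq:strong}. The inequality, applied with the same prices to a plan from $(\omega,S')$, gives $\Phi_\omega(S')\le\Phi_\omega(S)+\eta(\omega,S)\cdot(S'-S)$. \qed

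\subsection{Proof of Lemma \ref{lem:lip}}

We prove slightly more, for use below. Take optimal continuation plans from the inflows $y$ and $y'$. Let $\Delta$ denote a quantity for $y$ minus the same quantity for $y'$. Sums over $v$ now range over non-root nodes. Put $\|\Delta P\|^2=\sum_{v,d}\pi_v(\Delta P_{v,d})^2$.

By \eqref{eq:dual}, $\eta_v$ is the expected maximum of the numbers $q_{v,d}-c_{v,d}$ and $P_{v,d}+q_{v,d}-c_{v,d}-X$. Hence $|\Delta\eta_v|\le\max_d|\Delta P_{v,d}|+\max_d|\Delta q_{v,d}|$. Iterate this and apply Cauchy--Schwarz. The scenario probabilities sum to at most $T$, so at the root
\begin{equation}\label{eq:qP}
\|\Delta q\|_\infty\le\sqrt T\,\|\Delta P\| .
\end{equation}

Call $(\tilde y,\tilde h)$ a \emph{reduction} if it has the following three properties, where $\tilde S_v=\sum_d(\Delta g_{v,d}+\tilde h_{v,d})$.
\begin{itemize}
\item Each $\tilde h_{v,d}$ lies between $0$ and $\Delta h_{v,d}$.
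\item The signed flow $\Delta g+\tilde h$ satisfies flow conservation, with root inflow $\tilde y$ and no entry.
\item $\tilde S_v=\Delta S_v$ at every node with demand.
\end{itemize}
We claim that every reduction satisfies
\begin{equation}\label{eq:mono}
\|\Delta P\|^2\le-L\,\Delta q\cdot\tilde y .
\end{equation}
Flow conservation gives
\[
\sum_v\pi_v\Delta\eta_v\tilde S_v=\Delta q\cdot\tilde y+\sum_{v,d}\pi_v\Delta q_{v,d}(\Delta g_{v,d}+\tilde h_{v,d}).
\]
Write $H_v=H(a_v)$. Substituting $\eta=u+H$ and $\Delta q_{v,d}=\Delta r_{v,d}+\Delta u_v$, we obtain
\[
-\Delta q\cdot\tilde y=\sum_v\pi_v\Big[\sum_d\Delta r_{v,d}(\Delta g_{v,d}+\tilde h_{v,d})-\Delta H_v\,\tilde S_v\Big].
\]
We may replace $\tilde S_v$ by $\Delta S_v$, because $H_v=0$ at nodes without demand.

If $\tilde h_{v,d}>0$, then $h_{v,d}>0$, so $r_{v,d}=0$ and $\Delta r_{v,d}\ge0$. The case $\tilde h_{v,d}<0$ is symmetric. Thus $\Delta r\,\tilde h\ge0$ on each route. In the same way, \eqref{eq:kkt} gives $(\Delta P+\Delta r-\Delta a)\Delta g\ge0$. So the bracket is at least $-\sum_d\Delta P\Delta g+\Delta a\Delta G-\Delta H\Delta S$. By convexity of $H$,
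\[
\Delta a\Delta G-\Delta H\Delta S=S(p\Delta a-\Delta H)+S'(\Delta H-p'\Delta a)\ge0 .
\]
Also $-\Delta P\Delta g\ge(\Delta P)^2/L$. This proves \eqref{eq:mono}.

The pair $(\Delta y,\Delta h)$ is a reduction. So \eqref{eq:qP} and \eqref{eq:mono} give the inequality of the lemma, and hence the Lipschitz bound for $q$. The bound for $\eta(\omega,\cdot)$ is the special case of a root whose only child is $\omega$, with no entry there. \qed

\subsection{Proof of Lemma \ref{lem:stable}}

In period $T$ we have $\Lambda=0$, so let $t<T$. Extend $(g,h)$ by an optimal continuation from $\bar y$. Let $\Delta$ denote this plan minus the optimal plan.

\medskip\noindent\textbf{A basic inequality.}
Let $\tilde h$ lie between $0$ and $\Delta h$ on every route, now including root routes. Suppose that $\Delta g+\tilde h$ satisfies flow conservation with no initial supply and no entry. Suppose also that $\tilde S_v=\Delta S_v$ at non-root nodes with demand. Let $\tilde y$ be the inflow that this signed flow produces at the root.

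On a root route, \eqref{eq:B} gives $\Delta g\ge-\tau$ if $\Delta r\ge0$, and $\Delta g\le\tau$ always. Hence $\Delta r\,\Delta g\ge-2\tau\Lambda$. We also have $\Delta r\,\tilde h\ge-\tau|\tilde h|-2\tau\Lambda$. Indeed, if $\tilde h<0$, then $h^*>0$, so $r^*=0$ and $\Delta r\le0$. If $\tilde h>0$, then either $\Delta r\ge\hat r\ge-\tau$, or $\tilde h\le h\le\tau$ by \eqref{eq:A}.

The signed flow out of each root node sums to zero. So $\Delta q\cdot\tilde y$ equals the sum of $\Delta r(\Delta g+\tilde h)$ over root routes. By \eqref{eq:qP} and \eqref{eq:mono},
\begin{equation}\label{eq:basic}
\Lambda^2/T\le\|\Delta P\|^2\le K\tau\big(\Lambda+|\tilde h_{\rm root}|\big).
\end{equation}
The choice $\tilde h=\Delta h$ gives $\Lambda\le K\sqrt\tau$, since $\Lambda\le K$ and $|\Delta h_{\rm root}|\le2\gamma$.

\medskip\noindent\textbf{Regular networks.}
Empty trips can change a great deal without affecting any price. We use Hoffman's theorem to discard such changes.

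First we bound $p_v$ below, at non-root nodes with demand, in either plan. Choose $d$ with $r_{v,d}=0$. This route has demand by regularity, so $a_v\ge P_{v,d}$. If $g_{v,d}\le\bar D_{v,d}/2$, then $p_v\ge\min(1,F_{v,d}^{-1}(1/2)/C)$. Otherwise $p_v=G_v/S_v\ge D_{\min}/(2\gamma)$. So $p_v\ge1/K$, whatever the root state.

At non-root nodes $g=\bar D(1-F(P))$ with $F$ Lipschitz, so $|\Delta g_{v,d}|\le K\|\Delta P\|$. The recursion \eqref{eq:dual} is Lipschitz in the prices, so $|\Delta p_v|\le K\|\Delta P\|$. From $G=pS$ we get $p_v\Delta S_v=\Delta G_v-S^*_v\Delta p_v$. Hence $|\Delta S_v|\le K\|\Delta P\|$ at non-root nodes with demand. At the root, \eqref{eq:B} and \eqref{eq:qP} give $|\Delta g|\le K(\tau+\|\Delta P\|)$.

Hoffman's theorem \cite{Hoffman} states that for each matrix $B$ there is a constant $K_B$ with the following property. Whenever $\{w:Bw\le b\}$ is nonempty, each point $w_0$ is within distance $K_B|(Bw_0-b)^+|$ of it.

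Our conditions on $\tilde h$ form such a system, and its matrix depends only on the network. It is feasible, because $\Delta h$ is a solution. The point $0$ satisfies the interval constraints. It violates the equations only by fixed linear combinations of $\Delta g$ and of the $\Delta S_v$ at nodes with demand. So some solution has $|\tilde h|\le K(\tau+\|\Delta P\|)$. Now \eqref{eq:basic} gives
\[
\|\Delta P\|^2\le K\tau(\tau+\|\Delta P\|).
\]
Hence $\|\Delta P\|\le K\tau$ and $\Lambda\le K\tau$.

\medskip\noindent\textbf{Period $T-1$.}
The last period separates across locations. By Lemma~\ref{lem:lip}, $q_d$ is then a nonincreasing $LT$-Lipschitz function of $y_d$ alone.

Let $\Delta f=\Delta g+\Delta h$ on root routes. If $\Delta r>0$, then $r^*<0$ and $h^*=0$, so $\Delta f\ge-\tau$. If $\Delta r<-\tau$, then $\hat r<-\tau$, so $\Delta f\le2\tau$.

Let $U$ be a set of locations such that $\Delta q_d>\Delta q_{d'}+\tau$ for all $d\in U$ and $d'\notin U$. Recall that $\Delta r_{\ell,d}=\Delta q_d-\Delta u_\ell$. So for each origin $\ell$, either $\Delta r>0$ on all its routes into $U$, or $\Delta r<-\tau$ on all its other routes. Since $\sum_d\Delta f_{\ell,d}=0$, both cases give $\sum_{d\in U}\Delta f_{\ell,d}\ge-2n\tau$. Therefore
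\[
\sum_{d\in U}\Delta y_d\ge-2n^2\tau,\qquad \sum_{d\notin U}\Delta y_d\le2n^2\tau .
\]
Suppose $\max_d\Delta q_d>n\tau$. Sort $0$ and the positive entries of $\Delta q$. Two consecutive values differ by more than $\tau$; let $U$ be the set of locations above this gap. On $U$ we have $\Delta y_d\le-\Delta q_d/(LT)<0$, so $\max_d\Delta q_d\le2LTn^2\tau$. If $\min_d\Delta q_d<-n\tau$, apply the second inequality in the same way to the locations below a gap among $0$ and the negative entries. Thus $\Lambda\le K\tau$. \qed

\section{Analysis of the Matching Process}\label{app:match}

We prove Lemma~\ref{lem:match}. Write $\|Z\|_2=(\E Z^2)^{1/2}$. We use two standard inequalities.
\begin{itemize}
\item Efron--Stein \cite{ES,Steele}: if changing any one of $m$ independent inputs changes a function by at most $c$, then its variance is at most $mc^2/2$.
\item Dvoretzky--Kiefer--Wolfowitz \cite{Massart}: if $N(\theta)$ counts how many of $m$ independent uniform points of $[0,1]$ lie in $[0,\theta]$, then $\Pb(\sup_\theta|N(\theta)-m\theta|>z)\le2e^{-2z^2/m}$. In particular, the supremum has second moment at most $m$.
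\end{itemize}
Suppose drivers are marked independently of each other and of their ranks, with $\mu$ marks expected. Let $N(\theta)$ count the marked drivers of rank at most $\theta$. Condition on $N(1)$, whose variance is at most $\mu$. The second inequality gives
\begin{equation}\label{eq:dkw}
\big\|\sup_\theta|N(\theta)-\mu\theta|\big\|_2\le2\sqrt\mu .
\end{equation}

Fix a route with $g^*>0$ and put $\mu=kg^*$. Its number of requests $R$ has mean $\bar R=k\min(g^*+\rho,\bar D)$, so $\mu\le\bar R\le Kk$. Given $D$, it is binomial with success probability $\phi=\bar R/(k\bar D)$. Thus
\begin{equation}\label{eq:R}
\|R-\phi D\|_2\le\sqrt{\bar R},\qquad \E|\phi D-\bar R|\le K\bar R\sigma_k,\qquad \big\|\min(1,|R-\bar R|/k)\big\|_2\le K\zeta .
\end{equation}
The route's \emph{cutoff} $\theta_d$ is the rank of the driver who takes the last request. It is $0$ if $R=0$, and $1$ if requests remain unserved. Let $\theta^{-i}_d\ge\theta_d$ be the cutoff when $i$ is deleted. If $i$ has label $d$, she gets an offer exactly when her rank is below $\theta_d^{-i}$.

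\medskip\noindent\textbf{Part (a).}
Given the requests, changing one driver's variables changes $Y$ by at most $6/k$, by the deletion argument in Lemma~\ref{lem:score}. So each conditional variance is at most $K/k$. Adding one request changes $Y$ by at most $2/k$, and $|Y|\le\gamma$. Compare the requests with an independent copy and use \eqref{eq:R}. This shows that each conditional mean has variance at most $K\zeta^2$. Hence $Z=|Y^{-i}-\bar y|+3/k$ satisfies
\[
|Y-\bar y|\le Z,\qquad \|Z\|_2\le K\zeta .
\]
Since $Z$ is independent of the label of $i$, both claims follow.

\medskip\noindent\textbf{Part (b).}
By (a) we may assume $G^*_\ell>0$. Mark the drivers other than $i$ who have label $d$ and would accept an offer. Let $N$ be their counting process and $w$ their expected number. Put $\Theta=\min(1,\bar R/w)$ and $Z'=|R-\bar R|+\sup_\theta|N(\theta)-w\theta|$. We claim that $\theta=\theta^{-i}_d$ satisfies $\bar R|\theta-\Theta|\le Z'$.

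If $\theta<\Theta$, then $N(\theta)=R$. So $\bar R\theta/\Theta\ge w\theta\ge\bar R-Z'$, and $\bar R(\Theta-\theta)\le\bar R(1-\theta/\Theta)\le Z'$. If $\theta>\Theta$, then $w\Theta=\bar R$ and $N(\theta)\le R$. So $\bar R(\theta-\Theta)\le w(\theta-\Theta)\le Z'$. This proves the claim.

Therefore $g^*|\theta-\Theta|\le\min(\gamma,Z'/k)$. By \eqref{eq:dkw} and \eqref{eq:R}, the standard deviation of $\theta^{-i}_d$ is at most $K\zeta/g^*_{\ell,d}$.

Let $Q$ be the probability that $b_i\in B$, given everything except the variables of $i$. It equals a constant plus a combination of the $\lambda_{\ell,d}\theta_d^{-i}$ with coefficients in $\{0,\pm1\}$. So its standard deviation is at most $K\zeta/G^*_\ell$, and
\[
\E[|Y-\bar y|\one\{b_i\in B\}]\le\E[ZQ]\le\|Z\|_2\|Q\|_2\le K\zeta\big(\Pb(b_i\in B)+K\zeta/G^*_\ell\big).
\]
Together with (a), this proves (b).

\medskip\noindent\textbf{Part (c).}
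From now on, mark the drivers with label $d$ and $X<Cp^*_\ell$. By \eqref{eq:kkt}, their expected number is $kS_\ell\lambda_{\ell,d}p^*_\ell=\mu$. Either all $R$ requests are served, or every marked driver gets an offer. Hence
\[
\bar R\ge kg_{\ell,d}\ge\E\min(R,N(1))-kA^-_{\ell,d}-\delta k .
\]
By \eqref{eq:dkw} and \eqref{eq:R}, $\E\min(R,N(1))\ge\mu-Kk\zeta$.

\medskip\noindent\textbf{Part (d).}
We have $\kappa_d\le\E(1-\theta_d)$. Let $A$ be the random count whose mean is $kA^+_{\ell,d}$. If $\theta_d<1$, then $R\le N(\theta_d)+A+\delta k$. Put $Z_1=|R-\phi D|+\sup_\theta|N(\theta)-\mu\theta|$ and $Z_2=|\phi D-\bar R|$. In all cases,
\[
\mu(1-\theta_d)\le A+\big(Z_1+Z_2+\delta k-(\bar R-\mu)\big)^+,\qquad \E Z_1^2\le9\bar R,\qquad \E Z_2\le K\bar R\sigma_k .
\]
Taking expectations gives the first claim.

Now assume (P). If $g^*+\rho>\bar D$, then $\rho\ge D_{\min}/2$ or $g^*\ge D_{\min}/2$. The second claim is trivial in the former case, and follows from the first claim in the latter.

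Otherwise $\bar R=\mu+k\rho$. Put $s=k\rho/4$. Since $\delta\le\rho/2$,
\[
\mu(1-\theta_d)\le A+\min(\mu,(Z_1-s)^+)+\min(\mu,(Z_2-s)^+).
\]
For $z\ge0$ we have $\min(\mu,(z-s)^+)\le\one\{z>s\}\,z\mu/(\mu+s)$. Also $\mu+s\ge\bar R/4$. So the last two terms have total expectation at most
\[
\frac{4\mu}{\bar R}\Big(\frac{\E Z_1^2}{s}+\E Z_2\Big)\le K\mu\Big(\frac1{k\rho}+\sigma_k\Big)\le K\mu\zeta ,
\]
because $1/(k\rho)\le k^{-1/2}$. \qed

\section{Lower Bounds on the Welfare Loss}\label{app:lower}

\subsection{Proof of Theorem \ref{thm:lower}, Parts 1 and 2}

Take one location with zero cost, $k$ drivers, and $2k$ riders with values uniform on $[0,4]$. For $C\le2$ we have $g^*=1$ and $\Phi=3-C/2$.

The price $4-2s$, with $s\in[0,2]$, produces $R\sim\mathrm{Binomial}(2k,s/2)$ requests of mean value $4-s$. Let $g\le\E\min(R,k)/k$ be the expected served volume. A driver who serves with probability $g_i$ has expected disutility at least $Cg_i^2/2$. By convexity, $W\le g(4-s)-Cg^2/2$, so
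\[
\Phi-W\ge(1-g)\big(3-g-C(1+g)/2\big)+g(s-g).
\]

For part~1, take $C=1$. The loss is at least $(1-g)+g(s-g)$. This is at least $1/2$ if $g\le1/2$. Otherwise it is at least $(1+s-2g)/2\ge\E|R-k|/(2k)$. If $|s-1|\ge1/2$, then $\E|R-k|\ge k/2$. If not, every atom of $R$ has probability $O(k^{-1/2})$, so $\E|R-k|=\Omega(\sqrt k)$.

For part~2, take $C=2$. Here $s=1+\rho$, and the loss is at least $(1-g)(2-g)\ge1-g$. Let $\lfloor\delta k\rfloor$ drivers decline everything, and let the others use the threshold $(2-2\rho-\eps)^+$. This is an $(\eps,\delta)$-equilibrium, and $1-g\ge\max(\eps/2,\lfloor\delta k\rfloor/k)$. \qed

\subsection{Proof of Theorem \ref{thm:lower}, Part 3}

A trip with surplus $a$ is worth only $a^2/2$ to a driver who waits for it, yet it moves a volume of order $a$. So drivers who give up order $a^2$ can raise other drivers' earnings by order $a$. We chain $m=T-2$ such groups together. Below, $O(\cdot)$ hides constants that depend only on $T$.

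\medskip\noindent\textbf{The network.}
Let $C=1$, $\beta=T+1$ and $\gamma_1=T-1$. There are depots $z_1,\dots,z_m$, a stand $s$ and a downtown $o$. No drivers enter after period~1. A route with \emph{demand of size $w$} has exactly $kw$ riders with values uniform on $[0,w]$, so that $P(g)=w-g$. Put $N_1=1/2$, and $N_j=j$ for $j\ge2$. The open routes are as follows. Unless stated otherwise, they are free and have no demand.
\begin{itemize}
\item From $z_j$: to $z_j$ in periods up to $j+1$, to $s$ in period $j$, and to $o$ from period $j+2$ on.
\item From $s$: to $o$ in every period, and to $z_j$ in period $j+1$. In period $j+1$, for $1\le j\le m$, the route to $o$ has demand of size $1$ and cost $\beta+1/2-N_j$.
\item From $o$: to $o$ in every period, with demand of size $\beta$ from period $3$ on. In period $1$ there is also a route to $z_1$, with demand of size $\beta$.
\end{itemize}
For $j\le m$, let $\vartheta_j$ be $\frac12\eps^{2^{j-1-m}}$ rounded down to a multiple of $1/k$, and let $\vartheta_{m+1}=0$. The initial state has volume $\mu_0=1-\vartheta_1\ge1/2$ downtown, and volume $\mu_j=1+\vartheta_j-\vartheta_{j+1}\ge1$ at $z_j$. The total is $T-1$.

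\medskip\noindent\textbf{The fluid plan.}
Let $g_0$ be the dispatch volume from $o$ to $z_1$. For $j\ge1$, let $g_j$ be the dispatch volume from $s$ in period $j+1$. If nobody drives empty on these routes, then downtown supply in period $j+2$ is $B_j+g_j$, where
\[
B_1=\mu_0-g_0,\qquad B_j=\mu_0+\dots+\mu_{j-1}=j-\vartheta_j\quad(j\ge2).
\]
The downtown price is at least $2$. So all drivers there serve, and each earns $w_j=\beta-1/2-B_j-g_j$ in that period.

Put $A_j=N_j-B_j\le1/2$, so that $A_j=\vartheta_j$ for $j\ge2$. At the stand in period $j+1$, an empty trip downtown has $r=A_j-1-g_j<0$. A passenger trip has $P+r=A_j-2g_j$. So visiting the stand is worth $((A_j-2g_j)^+)^2/2\ge0$ more than staying at $z_j$. By Lemma~\ref{lem:kkt}, a plan computed in any period up to $j$ may send all of $\mu_j$ to the stand. It then has
\begin{equation}\label{eq:gj}
g_j=\frac{\mu_jA_j}{1+2\mu_j}\in[A_j/3,\,A_j/2]\qquad(A_j\ge0).
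\end{equation}

A trip from $o$ to $z_1$ forgoes only the earnings $w_1$, so nobody takes it empty. With a passenger, its surplus is $a=\beta-g_0-w_1=1/2+\mu_0-2g_0+g_1$. The condition $g_0=\mu_0a$ gives
\[
a=\frac12+\frac{g_1}{1+2\mu_0},\qquad A_1=\frac{\vartheta_1}2+\frac{\mu_0g_1}{1+2\mu_0}.
\]
These equations and \eqref{eq:gj} have a solution $a^*,g_0^*,g_1^*,A_1^*$ with $\vartheta_1/2\le A_1^*\le2\vartheta_1/3$ and $1/2\le a^*<1$. This plan satisfies \eqref{eq:kkt}, so it is optimal from the initial state.

\medskip\noindent\textbf{The cartel.}
A \emph{cartel history} starts from our initial state and contains no visit to the stand. At all other histories, drivers follow the obedient profile. At cartel histories, they behave as follows.
\begin{itemize}
\item Depot drivers avoid the stand.
\item Downtown drivers accept all offers from period $3$ on.
\item In period $1$, downtown drivers use the threshold $x=a^*-g_1^*/(1+\mu_0)\in(0,a^*]$, and otherwise stay.
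\end{itemize}
Put $\bar g=\mu_0x$. The number of drivers willing to accept in period~1 is binomial with mean $k\bar g\le kg_0^*$, while the requests have mean at least $kg_0^*$. So the served volume differs from $\bar g$ by $O(k^{-1/2})$ in mean absolute value. The realized $A_1$ is therefore equally close to $A_1^*-(g_0^*-\bar g)$, which lies in $[0,\vartheta_1]$.

\medskip\noindent\textbf{The cartel is an equilibrium.}
Theorem~\ref{thm:ic} covers the non-cartel histories, since all their successors are also non-cartel. At cartel histories, no threshold exceeds the obedient one. By Lemma~\ref{lem:match}(d), each downtown driver gets an offer with probability $1-O(k^{-1/2})$ in each period with demand. So she earns $\beta-1/2-B_j+O(k^{-1/2})$ in period $j+2$. Accepting in these periods is optimal, because the posted price is at least $C$ and her decision does not affect later play. Two choices remain.

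Consider a downtown driver with an offer in period~1. By Lemma~\ref{lem:match}(a), her gain from accepting rather than staying is
\[
(\beta-g_0^*)-X-(\beta-1/2-\mu_0+\bar g)+O(k^{-1/2})=x-X+O(k^{-1/2}).
\]
Driving empty to $z_1$ only forgoes earnings. So her incentive is $O(k^{-1/2})$.

Consider next a driver at $z_j$ who visits the stand in period $j$. Everyone else is obedient afterwards. By Theorem~\ref{thm:ic}, she earns at most the fluid value of the stand plus $O(k^{-1/2})$. The stand itself adds at most $\vartheta_j^2/2+O(k^{-1/2})$ in expectation. But by \eqref{eq:gj}, her downtown earnings in period $i+2$ fall by at least $\vartheta_i/3$ for each $i>j$. Her net gain is thus at most
\[
\vartheta_j^2/2-\vartheta_{j+1}/3+O(k^{-1/2}).
\]
For $j<m$ this is at most $O(k^{-1/2})$, because $\vartheta_j^2/2\le(\vartheta_{j+1}+1/k)/4$. For $j=m$ it is at most $\eps/8+O(k^{-1/2})$. So the profile is an $\eps$-equilibrium once $\eps\ge Kk^{-1/2}$.

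\medskip\noindent\textbf{The loss.}
Split welfare at the fixed prices of the initial optimal plan, as in the remark after Lemma~\ref{lem:kkt}. No term exceeds its counterpart in \eqref{eq:strong}. On the route from $o$ to $z_1$, that counterpart is $\CS=(g_0^*)^2/2$. The expected served volume there is at most $\bar g$. The posted price is at most the planned price, so served riders have mean surplus at most $g_0^*/2$. Hence the loss is at least $g_0^*(g_0^*-\bar g)/2$.

We have $g_0^*\ge1/4$ and $g_0^*-\bar g\ge g_1^*/3\ge\vartheta_1/18$. So the loss is at least $\vartheta_1/144$. Finally $\vartheta_1\ge\eps^{2^{-m}}/4$, because $1/k\le\eps/4$. The loss is therefore at least $\eps^{2^{2-T}}/576$. \qed

\end{document}
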